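\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\eq}[1]{eq.~(\ref{#1})}
\newtheorem{theorem}{Theorem}

\title{Resonance and slow mixing of sequential lifted Markov chains\\
in one-dimensional particle systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider irreversible Markov chains for $N$ hard spheres on a ring, in
which the spheres become active in a fixed cyclic order. Lei and Krauth showed
that event-chain Monte Carlo (ECMC) can then give a perfect sample in
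$\bigO(N^2)$ events. Their simulations suggested $N^2\log N$ mixing for its
finite-step version, the sequential lifted forward Metropolis algorithm. We
prove that this scaling fails for large $N$. For any fixed step-size density
that has a finite mean and is bounded below near zero, and for independent,
identically distributed chain lengths of order $N$, the unlabeled spheres need
at least of order $N^{17/8}/\log N$ steps to mix, even from a suitable warm
start. For a dense set of mean chain lengths, the bound becomes
$N^{9/4}/\log^2N$. The same bounds hold for sequential ECMC itself once a
fixed, arbitrarily weak, smooth convex repulsion is added between neighbors.
The cause is a density wave that resonates with the period of the updates. For
exponential steps and uniform chain lengths, we show that the random order
forgets every warm start in $\bigO(N^2)$ steps, so that the fixed order loses
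a power of $N$.
\end{abstract}

\section*{Mixing, lifting, update orders}

A Markov-chain Monte Carlo algorithm consists of elementary moves and of a
rule for the order in which they are tried. Both determine how fast the
distribution $\pi^{(t)}$ at time $t$ approaches the target $\pi$. The usual
measure of this approach is the total variation distance (TVD)
\begin{equation*}
 \|\pi^{(t)}-\pi\|_{\rm TV}
 =\sup_{\mathcal A}|\pi^{(t)}(\mathcal A)-\pi(\mathcal A)| ,
\end{equation*}
and the mixing time is the time needed to bring it below a fixed threshold
from the worst initial distribution \cite{LPW}. A start is called \emph{warm}
if $\pi^{(0)}\le C_0\pi$, with $C_0$ independent of the system size.

Lifted Markov chains \cite{DHN} give up detailed balance in order to move
persistently. In event-chain Monte Carlo (ECMC) \cite{BKW,MKK}, one active
particle advances until another one vetoes its motion and takes over. After a
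chain of such moves, the activity is restarted elsewhere. For $N$ hard spheres
on a ring, Kapfer and Krauth \cite{KK} studied a finite-step version of ECMC,
the lifted forward Metropolis algorithm. Their simulations gave mixing times
of order $N^{5/2}$ without restarts, and $N^2\log N$ with random restarts
after chains of order $N$ steps (see also the review \cite{Review}).

Lei and Krauth \cite{LK} let the spheres swap labels at each veto, so that one
label remains active throughout a chain. The labels may then be activated in
any order. For hard-sphere ECMC with a special distribution of chain lengths,
they proved that the random order gives a perfect sample in $\bigO(N^2\log N)$
events, and the sequential (cyclic) order in $\bigO(N^2)$ events. With finite
steps, their simulations of the sequential algorithm showed a crossover to
$N^2\log N$, which they left unexplained. They asked for a theory of the
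finite-step algorithms, and whether the advantage of the sequential order
extends to other models.

Comparisons of sequential and random orders have a long history
\cite{Diaconis}. For Gibbs samplers, examples have been constructed in which
either one wins by a power of the system size, and worst-case comparisons are
known \cite{RR,HDMR,GM}. The closest solved problem is the card-cyclic-to-random
shuffle of Pinsky \cite{Pinsky}, where cards are reinserted at random in the
order of their labels. Morris, Ning and Peres \cite{MNP} proved that it mixes
in order $\log N$ rounds. This agrees with the scaling proposed in \cite{LK}.

In the present paper, we prove that the sequential lifted forward Metropolis
algorithm instead needs a power of $N$ rounds, under mild conditions on the
step sizes and for chain lengths of order $N$. The same holds for sequential
ECMC with a convex repulsion between neighboring spheres. In both cases,
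density waves travel at a different speed from the labels. Suppose that, in
one round, a wave slips past the labels by a whole number of wavelengths. Each
label is then picked up at the same phase of the wave at which it was put down
one round earlier, and the restarts cease to damp the wave. Some wavelength
always comes close to this condition.

We turn this picture into an approximate eigenfunction. The use of
eigenfunctions for lower bounds follows Wilson \cite{Wilson} and, for a cyclic
shuffle, Mossel, Peres and Sinclair \cite{MPS}. Our dynamics is nonlinear, and
we also need a quantitative Boltzmann--Gibbs principle of the kind introduced
by Gon\c{c}alves and Jara \cite{GJ}. Its proof borrows the telescoping
argument of Gon\c{c}alves, Jara and Simon \cite{GJS} and the classical use of
forward and backward martingales \cite{KV,LZ}.

\section*{Spheres in 1D, swaps, visits}

With the sphere diameters removed, a configuration consists of $N$ points on a
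ring, whose length we set to $N$. We number the points cyclically by
\emph{slots} $j\in\mathbb Z_N$, and write $g_j$ for the gap between slots $j$
and $j+1$. The sphere with \emph{label} $i\in\mathbb Z_N$ occupies slot $s_i$.
In equilibrium,
\begin{equation*}
 \pi(g,s)\propto\exp\Big[-\sum_jV(g_j)\Big],\qquad g_j\ge0,\quad\sum_jg_j=N,
\end{equation*}
so that $s$ is a uniform permutation, independent of $g$. As in \cite{LK},
mixing refers only to the \emph{unlabeled configuration}, that is, to $g$ up
to cyclic shifts.

During a chain, one label is active. A \emph{swap} exchanges it with the label
in the next slot and leaves the gaps unchanged. We treat two models.

\emph{Model A (lifted forward Metropolis).} Here $V=0$. At each step, a
displacement $\epsilon>0$ is drawn from a density $p$. If $\epsilon$ is smaller
than the gap ahead, the active sphere advances by $\epsilon$. Otherwise it
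swaps. We assume that $p$ has a finite mean and is bounded below by a positive
constant on some interval $(0,2\delta)$. The length of a chain is its number
of steps.

\emph{Model B (ECMC with a soft repulsion).} Here $V$ is convex and
continuously differentiable on $[0,\infty)$, with $0<V(0)<\infty$ and
$V(\infty)=0$. The active sphere advances at unit speed. It swaps at rate
$-V'(x)$ when the gap ahead is $x$, and at once when $x=0$. The length of a
chain is its total displacement.

In the sequential algorithm, chain $t=0,1,\dots$ has active label $t$ modulo
$N$, and $N$ chains form a \emph{round}. The chain lengths $l_t$ are drawn
independently from any distribution, possibly deterministic, with
\begin{equation}
 l\le\Lambda N,\qquad\EE\,l\ge N/\Lambda .
 \label{lengths}
\end{equation}
We count time in chains, so that $t$ chains amount to a mean length of order
$tN$. The data $p$, $V$ and $\Lambda$ do not depend on $N$. Positive constants
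$c,C$ may depend on them, and $N$ is large.

For a fixed active label, $\pi$ is stationary, and the time-reversed process
is the \emph{mirror dynamics}, in which the active sphere moves backward. In
model A, the step with a given $\epsilon$ is a volume-preserving bijection,
whose inverse is the mirror step. In model B (see \cite{MKK}), let the gaps
behind and ahead change from $(x,y)$ to $(x+u,y-u)$ without a swap. The
Boltzmann weight times the probability of this motion is $\ee^{-V(x)-V(y-u)}$,
and the same holds for the reverse motion. A swap across a given gap also has
the same rate in both directions.

A \emph{visit} to a gap $g$ is the motion of the sphere behind it until the
next swap. It splits the gap as $g=u+r$, where $u$ is the displacement and $r$
the remainder, and it uses up a length $w$ of the chain. In model A, let
$\bar p(x)=\int_x^\infty p$, and let $U=\sum_{j\ge0}p^{*j}$ be the renewal
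measure. Given $g$, the law of $u$ is $U(\dd u)\,\bar p(g-u)$ on $[0,g]$. In
model B, let $\mu$ be the measure with $\mu([0,x])=\ee^{-V(x)}$. Given $g$,
the law of $r$ is $\ee^{V(g)}\mu(\dd r)$ on $[0,g]$.

Now draw $g$ from the density $\nu(g)\propto\ee^{-V(g)-Pg}$, where the pressure
$P>0$ is such that $\EE\,g=1$. The joint law of $u$ and $r$ factorizes, so
that they are \emph{independent}, with laws proportional to
\begin{equation}
 \begin{aligned}
 \text{A:}&\quad \ee^{-u}U(\dd u)\quad\text{and}\quad\ee^{-r}\bar p(r)\,\dd r,\\
 \text{B:}&\quad \ee^{-Pu}\dd u\quad\text{and}\quad\ee^{-Pr}\mu(\dd r).
 \end{aligned}
 \label{split}
\end{equation}
The variable $w$ is geometric in model A and equals $u$ in model B. All these
variables have exponential tails. We define
\begin{equation}
 \theta=\EE\,u,\quad\tau=\EE\,w,\quad\sigma^2=\Var g,\quad
 \kappa=\frac{\Var u}{\sigma^2},\quad
 \gamma=\frac{\EE\,l}{\tau N},\quad v=\gamma(1-\kappa).
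 \label{constants}
\end{equation}
As $r$ is not constant, $\kappa<1$ and $c\le v\le C$. We also have
\begin{equation}
 \theta<\sigma ,
 \label{thetasigma}
\end{equation}
because $\theta<1=\sigma$ in model A, and $\theta^2=\Var u<\sigma^2$ in model B.

\begin{theorem}
Consider the sequential algorithm for model A or B, with chain lengths
satisfying \eq{lengths}. For every $\eta\in(0,1)$ there are $c,C_0>0$ and, for
all large $N$, a start $\pi^{(0)}\le C_0\pi$ such that the TVD of the unlabeled
configuration after $t$ chains is at least $1-\eta$ for all
\begin{equation*}
 t\le c\,N^{9/8}/\log N .
\end{equation*}
If $|v-v_0|\le N^{-1/4}$ for a fixed rational $v_0>0$, this range can be
replaced by
\begin{equation*}
 t\le c\,N^{5/4}/\log^2N ,
\end{equation*}
where $c$ also depends on $v_0$. In both cases, the initial labels are uniform
and independent of the initial gaps.
\end{theorem}

Multiplication by the mean chain length gives the bounds of the abstract. For
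chain lengths uniform up to $\lambda N$, the second case occurs for a dense set
of $\lambda$. By convexity of the TVD, the bounds also hold for the worst
deterministic start. The next result shows that the slowdown is due to the
order of the updates.

\begin{theorem}
In model A, let $p$ be exponential, and let $l$ be uniform on an interval of at
least $N/\Lambda$ integers in $[0,\Lambda N]$. Choose the active label of each
chain independently and uniformly. From any start $\pi^{(0)}\le C_0\pi$, the
TVD of the unlabeled configuration after $t$ chains is at most
$\sqrt{C_0}\,\ee^{-ct/N}$, with $c$ independent of $C_0$.
\end{theorem}

\section*{From density waves to a slow mode}

In this section and the next two, the sequential algorithm runs in
equilibrium, and $\|\cdot\|$ is the $L^2$ norm. Fix integers $n,m$ with
\begin{equation*}
 1\le n\le N^{1/4},\qquad m\ge1,\qquad|m-nv|\le1 ,
\end{equation*}
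so that $m\le Cn$. Put $k=2\pi n/N$, $e_j=\ee^{\ii kj}$ and
$\chi_i=\ee^{2\pi\ii mi/N}$. At the start of chain $t$, let
\begin{equation}
 Z_t=\sum_jg_je_j,\qquad
 \Psi_t=\theta\sum_i\chi_{t-i}\,e_{s_i},\qquad
 \Phi_t=Z_t+\Psi_t .
 \label{mode}
\end{equation}
Here $Z_t$ is a density wave. In $\Psi_t$, each label carries a weight that
turns $m$ times per round, and that equals $\theta$ when the label is active.
The weights sum to zero because $0<m<N$. With $\omega=\ee^{-\ii k\gamma\kappa}$,
we will prove that for all $t$
\begin{equation}
 \|\Phi_t-\omega^t\Phi_0\|\le C\lceil t/N\rceil\,\Delta\sqrt N,\qquad
 \Delta=nN^{-1/4}\log^2N+|m-nv| .
 \label{slow}
\end{equation}

\paragraph{Legs.} A chain may wind around the ring. We therefore cut it, in a
way that depends only on $l_t$, into at most $C$ \emph{legs} of length at most
$\tau N/8$. Given the chain lengths, the state at the start of each leg has law
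$\pi$. Consider a leg of length $l'$ that takes the active label from slot $a$
to slot $b\ge a$, where slots are counted as integers. Using fresh randomness
for each leg, we extend its trajectory beyond its end by the same dynamics, and
before its start by the mirror dynamics. These extensions serve only for the
analysis.

Along the extended trajectory, let $u_j$ be the displacement of the active
sphere while in slot $j$, and $r_j$ the gap across which it swaps from $j$ to
$j+1$. For $a<j\le a+N/3$, the sum $u_j+r_j$ is the gap $g_j$ at the start of
the leg.

The joint density under $\pi$ of any $d\le N/2$ gaps, divided by
$\nu^{\otimes d}$, is at most $\sup\nu^{*(N-d)}/\nu^{*N}(N)$. This is bounded,
by the local central limit theorem for bounded densities \cite{Feller}. Hence
the law of the visits with $a-2\sqrt N\le j\le a+N/3$ is at most $C$ times
their law in the \emph{product model}, where the gaps are independent with law
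$\nu$. There, all $u_j$ and $r_j$ are independent with the laws of \eq{split},
except that $u_a$ is the sum of two independent copies of $u$.

Call an event \emph{typical} if it fails with probability $\bigO(N^{-20})$. By
Bernstein's inequality in the product model, typically
\begin{equation}
 u_j,r_j\le C\log N\ \text{ for these $j$},\qquad
 |b-a-l'/\tau|\le C\sqrt N\log N .
 \label{typical}
\end{equation}
In particular $b-a<N/5$. All sums over the visits of a leg are cut off after
$N/4$ terms, counted from the start of the leg unless stated otherwise.
Typically this has no effect. All quantities attached to a leg or a chain are
then $\bigO(N^4)$, so that the typical bounds below also hold in $L^2$.

\paragraph{The change during one chain.} During chain $t$, define the field
\begin{equation*}
 y_j=\kappa(g_j-1)+\theta\chi_{t-i},\qquad\text{where $i$ is the label in slot $j$}.
\end{equation*}
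At the start of the chain, $\sum_jy_je_j=\kappa Z_t+\Psi_t$. We also write
\begin{equation*}
 W(u,r)=u-\theta-\kappa(u+r-1),\qquad W_j=W(u_j,r_j),
\end{equation*}
for the part of the displacement that is left after linear regression on the gap.

Let $\zeta=\ee^{-\ii k}-1$, so that $\zeta e_j=e_{j-1}-e_j$. Advancing slot $j$
by $u$ changes $Z$ by $\zeta ue_j$. Typically, a leg therefore changes $Z$ by
\begin{equation*}
 \theta(e_a-e_b)+\zeta\sum_{a<j<b}\big[\kappa(g_j-1)+W_j\big]e_j+\bigO(k\log N).
\end{equation*}
Consider now $\Psi$, with the weights held fixed. The active label contributes
$\theta(e_b-e_a)$, which \emph{cancels the first term above}. Each label in the
slots $a+1,\dots,b$ moves back by one slot. The total change of $Z+\Psi$ is thus
\begin{equation}
 \zeta\sum_{a<j<b}(y_j+W_j)e_j+\bigO(k\log N),
 \label{leg}
\end{equation}
with $y_j$ taken at the start of the leg. Summing over the legs of chain $t$, we set
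\begin{equation*}
 E_t=\sum_{\rm legs}\sum_{a<j<b}y_je_j-\gamma(\kappa Z_t+\Psi_t),\qquad
 E'_t=\sum_{\rm legs}\sum_{a<j<b}W_je_j .
\end{equation*}

At the end of the chain, the weights turn. This adds $(1-\chi_{-1})\Psi_{t+1}$
to $\Phi$. Typically each passive label moves by at most one slot per leg, so
that $|\Psi_{t+1}-\Psi_t|\le Cn$. Also $|Z_t|,|\Psi_t|\le N$. The added term is
therefore $2\pi\ii m\Psi_t/N+\bigO(kn)$. We insert $\zeta=-\ii k+\bigO(k^2)$ and
$\omega-1=-\ii k\gamma\kappa+\bigO(k^2)$, and find
\begin{equation}
 \Phi_{t+1}-\omega\Phi_t=\frac{2\pi\ii}{N}(m-nv)\Psi_t+\zeta(E_t+E'_t)
 +\bigO(kN^{1/4}) .
 \label{increment}
\end{equation}
In each chain, labels drift by $\gamma$ slots and density waves by
$\gamma\kappa$ slots, and the first term measures the detuning from resonance.
In the next two sections we show that, for $T\le N$,
\begin{align}
 \Big\|\sum_{t<T}\omega^{-t}E_t\Big\|&\le CN^{5/4}\log^2N,\label{first}\\
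 \Big\|\sum_{t<T}\omega^{-t}E'_t\Big\|&\le CN^{5/4}\log^2N.\label{second}
\end{align}
For two or more exchangeable variables $x_j$ with sum zero, computing the
covariances gives
\begin{equation}
 \Big\|\sum_j\alpha_jx_j\Big\|^2\le2\|x_1\|^2\sum_j|\alpha_j|^2 .
 \label{exch}
\end{equation}
In particular, $\|Z_t\|,\|\Psi_t\|\le C\sqrt N$. Multiplying \eq{increment} by
$\omega^{-t-1}$ and summing now gives \eq{slow} for $t\le N$. All rounds have
the same law, and the weights have period $N$. The triangle inequality then
gives \eq{slow} for all $t$.

\section*{Averaging over the active sphere}

We prove \eq{first}. At the start of a chain, typically all intervals $J$ of at
most $CN$ integers satisfy
\begin{equation}
 \Big|\sum_{j\in J}y_je_j\Big|\le C\sqrt{|J|}\,\log N .
 \label{arcs}
\end{equation}
It is enough to check this for $|J|\le N/2$. For the gaps, we use the product
model. For the weights, whose mean is zero, we reveal the labels in $J$ one at a
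time and use Azuma's inequality. The increments are bounded, because a
transposition of two labels changes the sum by at most $4\theta$.

Typically, a leg changes any sum in \eq{arcs} by at most $C(n+\log N)$. For the
gaps, this follows by summation by parts, as the displacements are
$\bigO(\log N)$ and add up to at most $N$. For the weights, it holds because
passive labels move by at most one slot. Up to this error, we may thus take $y$
at the start of the chain in every leg. Let $a_t$ be the initial slot of the
chain, and $d_t=\lfloor l_t/\tau\rfloor$. By eqs.~(\ref{typical}) and
(\ref{arcs}), and since $|\gamma-\EE\,d_t/N|\le1/N$,
\begin{equation*}
 E_t=H_t+\bigO(N^{1/4}\log^2N),\qquad
 H_t=\sum_{j=a_t}^{a_t+d_t-1}y_je_j-\frac{\EE\,d_t}{N}\sum_{j\in\mathbb Z_N}y_je_j .
\end{equation*}
Moreover $\|H_t\|\le C\sqrt N\log N$. The average of $H_t$ over $l_t$ has the
form $\sum_jq(j-a_t)y_je_j$, where $q$ is a bounded function on $\mathbb Z_N$
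with sum zero.

The slot $a_t$ is determined by the state. It becomes random if we hide some
labels. Let $I\subset[0,N)$ be a window of at most $\sqrt N$ consecutive times,
which we also view as labels. Replace the weights of all labels in $I$ by that
of the first one, and call the result $\tilde H_t$. Then
$|\tilde H_t-H_t|\le Cm|I|^2/N\le Cm$.

For $t\in I$, let $\GG_t$ record the history from the start of the window to the
start of chain $t$, without distinguishing between the labels $i\ge t$ in $I$.
Let $\RR_t$ be the set of their slots. These labels have been passive since the
window began, and $\pi$ is invariant under their permutations. Given $\GG_t$,
the slot $a_t$ is therefore uniform on $\RR_t$. The modified field is
$\GG_t$-measurable, and $\tilde H_t$ is $\GG_{t+1}$-measurable. Hence
\begin{equation}
 \EE[\tilde H_t\mid\GG_t]=\sum_jq_t(j)y_je_j+\bigO(m),\qquad
 q_t(j)=\frac1{|\RR_t|}\sum_{a\in\RR_t}q(j-a).
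 \label{drift}
\end{equation}

The state at time $t$ has law $\pi$, so $\RR_t$ is a uniform subset of its
size. By Hoeffding's inequality for sampling without replacement
\cite{H63}, typically $\max_j|q_t(j)|\le C|\RR_t|^{-1/2}\log N$. Now condition on
$\RR_t$. The gaps are exchangeable with sum $N$. The labels outside $\RR_t$ are
uniformly arranged, and their weights have a sum of modulus at most
$|\RR_t|\le\sqrt N$. We apply \eq{exch} to the centered gaps and to these
weights, after centering. The mean of these weights, and the weights inside
$\RR_t$, contribute at most $2\sqrt N\max_j|q_t(j)|$. This gives
\begin{equation*}
 \big\|\EE[\tilde H_t\mid\GG_t]\big\|\le C\sqrt{N/|\RR_t|}\,\log N+Cm .
\end{equation*}
As $|\RR_t|$ runs through $|I|,\dots,1$ and $m\le CN^{1/4}$, these norms add up
to at most $CN^{3/4}\log N$. The martingale differences
$\tilde H_t-\EE[\tilde H_t\mid\GG_t]$ are orthogonal, and contribute at most
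$C\sqrt{|I|N}\log N$. Thus
$\|\sum_{t\in I}\omega^{-t}H_t\|\le CN^{3/4}\log N$. Adding up at most
$2\sqrt N$ windows proves \eq{first}.

\section*{Nonlinear currents, forward and backward martingales}

We now prove \eq{second}. The sum $E'_t$ is of order $\sqrt N$. We show that, up
to a much smaller error, it consists of terms of mean zero given the past and
terms of mean zero given the future. This rests on two identities for single
visits.

\paragraph{First identity.} Let $\xi$ be $u$ or $r$, with the law of \eq{split}.
It has a density $\rho$ on $(0,\infty)$, and possibly an atom at $0$. Its Stein
kernel \cite{Stein} is
\begin{equation*}
 S_\xi(x)=\EE\big[(\xi-\EE\,\xi)\mathbf 1_{\xi>x}\big]\big/\rho(x),
\end{equation*}
with $S_\xi=0$ at $x=0$ and wherever $\rho=0$. We claim that the numerator
vanishes wherever $\rho$ does, and that $0\le S_\xi(x)\le C(1+x)$.

For $r$ in both models, and for $u$ in model B, this follows from
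$\rho(x')\le C\ee^{-P(x'-x)}\rho(x)$ for $x'\ge x$. Here we use that $\bar p$
and $-V'$ are nonincreasing. For $u$ in model A, it follows from
$U([x,x+1])\le C$ and from a lower bound on the density of $U$,
\begin{equation}
 U'(x)\ge c\,U\big((x-2\delta,x)\big)\ge c'>0\qquad(x>0).
 \label{renewal}
\end{equation}
For bounded $x$, the last inequality comes from the atom at $0$ and the
convolution powers of $p$. For large $x$, it is Blackwell's renewal theorem
\cite{Feller}, by which $U((x-2\delta,x))\to2\delta/\EE\,\epsilon$. In model A we
even have $S_r(x)\le Cx$, because the numerator equals
$\EE[(\EE\,r-r)\mathbf 1_{r\le x}]$, and $\rho$ is bounded above and below near $0$.

By Fubini's theorem, $\EE[(\xi-\EE\,\xi)\varphi(\xi)]=\EE[S_\xi(\xi)\varphi'(\xi)]$
for $\varphi$ with a bounded continuous derivative. In particular,
$\EE\,S_\xi(\xi)=\Var\xi$. Define
\begin{equation*}
 \beta(u,r)=\sigma^{-2}\big[(u-\theta)S_r(r)-(r-\EE\,r)S_u(u)\big].
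\end{equation*}
Tested against $\varphi(u+r)$, both products give $\EE[S_uS_r\varphi'(u+r)]$.
Hence $\EE[\beta\mid u+r]=0$. Since
$\sigma^2W=(u-\theta)\Var r-(r-\EE\,r)\Var u$, we obtain
\begin{equation}
 W=\beta-\frac{u-\theta}{\sigma^2}\,\big[S_r(r)-\Var r\big]
 +\frac{S_u(u)-\Var u}{\sigma^2}\,\big[r-\EE\,r\big].
 \label{stein}
\end{equation}
Each of the last two terms is a product $\psi(u)h(r)$ of centered functions of
at most linear growth. On $[0,s]$, the oscillation $\osc h=\sup h-\inf h$ is at
most $Cs$ in model A, and at most $C(1+s)$ in model B.

\paragraph{Second identity.} For both functions $h$, we construct $F^+$ and
$F^-$ with
\begin{equation}
 h(r)-h(r')=F^+(r,u,r')+F^-(r,u,r'),\qquad|F^\pm|\le C(1+r+u+r').
 \label{local}
\end{equation}
The function $F^+$ has mean zero when $r$ is fixed and $(u,r')$ results from a
visit to a given gap. The function $F^-$ has mean zero when $r'$ is fixed and
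$(u,r)$ results from a visit to a given gap.

Fix $s=r+u+r'>0$. Let $\KK$ be the Markov kernel on $[0,s]$ that sends $x$ to the
remainder of a visit to the gap $s-x$. We claim that
\begin{equation}
 \osc(\KK^2\varphi)\le(1-c_s)\osc\varphi,
 \label{doeblin}
\end{equation}
with $c_s=c\min(s,1)$ in model A and $c_s=c$ in model B. It suffices that all
the laws $\KK^2(x,\cdot)$ have a common part of mass $c_s$.

In model B, the remainder is $0$ with probability at least $\ee^{-V(0)}$. In
model A, by \eq{renewal}, the remainder of a gap $g$ has a density at least $c$
on $(0,\min(g,\delta))$. If $g\le\delta$, it also has an atom of mass at least
$c$ at $g$. For $s\le\delta$, the atom followed by the density covers $(0,x)$,
and the density followed by the atom covers $(x,s)$. So $\KK^2(x,\cdot)$ has a
density at least $c^2$ on $(0,s)$. For $s>\delta$, the first step lands in
$[0,\delta/2)$ with a probability bounded below, and the second then has a
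density at least $c$ on $(0,\delta/2)$. This proves \eq{doeblin}.

The series
\begin{equation*}
 f(x)=\sum_{j\ge0}(-1)^j\big[\KK^jh(x)-\KK^jh(0)\big]
\end{equation*}
therefore converges uniformly, with $|f|\le2\osc h/c_s\le C(1+s)$. The function
$f+\KK f$ differs from $h$ by a constant. The choices
\begin{equation*}
 F^+=\KK f(r)-f(r'),\qquad F^-=f(r)-\KK f(r')
\end{equation*}
have all the required properties.

\paragraph{One leg.} From here to the end of the section, we condition on the
chain lengths. Consider one of the two products $\psi(u)h(r)$ in \eq{stein}. Put
$M=\lfloor\sqrt N\rfloor$ and
\begin{equation*}
 \psi_j=\psi(u_j)e_j,\qquad
 \bar\psi_j=\frac1M\sum_{d=1}^M\psi_{j-d},\qquad
 G_j=\sum_{d=0}^{M-1}\Big(1-\frac dM\Big)\psi_{j-d}.
\end{equation*}
Then $\psi_j=\bar\psi_j+G_j-G_{j-1}$, and typically $|G_j|\le CN^{1/4}\log N$ by
Bernstein's inequality. In the product model, $h(r_j)$ is centered and
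independent of all the other variables $u$ and $r$. Doob's maximal inequality in
that model gives
\begin{equation}
 \Big\|\sum_{a<j<b}\psi_jh(r_j)\Big\|\le C\sqrt N,\qquad
 \Big\|\sum_{a<j<b}\bar\psi_jh(r_j)\Big\|\le C\sqrt{N/M}\le CN^{1/4}.
 \label{doob}
\end{equation}
Summation by parts turns the difference of these two sums into
$\sum_{j=a}^{b-2}G_j[h(r_j)-h(r_{j+1})]$ plus two boundary terms. We insert
\eq{local}, with $F_j^\pm=F^\pm(r_j,u_{j+1},r_{j+1})$, and add one more boundary
term to each of the resulting sums. Each boundary term is typically
$\bigO(N^{1/4}\log^2N)$. In $L^2$, we thus have
\begin{equation}
 \sum_{a<j<b}\psi_jh(r_j)=
 \underbrace{\sum_{j=a}^{b-1}G_jF^+_j}_{\MM^+}
 +\underbrace{\sum_{j=a-1}^{b-2}G_jF^-_j}_{\MM^-}
 +\bigO(N^{1/4}\log^2N).
 \label{decomp}
\end{equation}
The cutoff in $\MM^-$ is counted from the end of the leg.

The term $j$ is present in $\MM^+$ if the active label enters slot $j+1$ during
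the leg. At that moment $G_j$ and $r_j$ are known, and the visit that follows
gives $F_j^+$ mean zero. Thus $\MM^+$ is a sum of martingale differences. It has
mean zero given the state at the start of the leg, and
$\|\MM^+\|\le CN^{3/4}\log^2N$. By eqs.~(\ref{doob}) and (\ref{decomp}),
$\|\MM^-\|$ obeys the same bound.

For $\MM^-$, we follow the trajectory backward from the end of the leg. It is
then a run of the mirror dynamics. The term $j$ is present if this run enters
slot $j+1$ during the leg. At that moment $r_{j+1}$ is known, and the mirror
visit that follows splits the gap behind into $u_{j+1}$ and $r_j$. It gives
$F_j^-$ mean zero. The factor $G_j$ depends on the $M$ subsequent mirror visits.
These split other gaps, which the present visit does not alter, so that $G_j$
and $F_j^-$ are conditionally independent. Thus $\MM^-$ has mean zero given the
state at the end of the leg.

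Finally, $\sum_{a<j\le b}\beta(u_j,r_j)e_j$ is a sum of forward martingale
differences, because $\EE[\beta\mid u+r]=0$. Its norm is at most $C\sqrt N$, and
the extra term $j=b$ is $\bigO(\log^2N)$. It can be treated like $\MM^+$.

\paragraph{One round.} By the Markov property, the variables $\MM^+$ of different
legs are orthogonal, and so are the variables $\MM^-$. A round has at most $CN$
legs. The orthogonal terms contribute at most $C\sqrt N\cdot N^{3/4}\log^2N$ to
\eq{second}, and the errors at most $CN\cdot N^{1/4}\log^2N$. This proves
\eq{second}, and with it \eq{slow}.

\section*{Sequential order, random order}

\paragraph{Proof of Theorem 1.} The slow mode $\Phi$ involves the labels, whereas
$|Z|$ depends only on the unlabeled configuration. To pass from one to the
other, we compare Gaussian tails. Under $\pi$, the variables $Z$ and $\Psi$ are
independent. For fixed $x$ and any admissible sequence $(n,m)$,
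\begin{equation}
 \pi\big(|Z|\ge x\sqrt N\big)\to\ee^{-x^2/\sigma^2},\qquad
 \pi\big(|\Psi|\ge x\sqrt N\big)\to\ee^{-x^2/\theta^2}.
 \label{tails}
\end{equation}

To see the first limit, let $\phi$ be the characteristic function of $g-1$ under
$\nu$, and let $z_j=\operatorname{Re}(\bar ze_j)$ for a complex $z$. Fourier
inversion gives
\begin{equation*}
 \EE_\pi\,\ee^{\ii\operatorname{Re}(\bar zZ)/\sqrt N}
 =\frac{\int\prod_j\phi\big((x+z_j)/\sqrt N\big)\,\dd x}
 {\int\phi\big(x/\sqrt N\big)^N\dd x}\longrightarrow\ee^{-\sigma^2|z|^2/4},
\end{equation*}
since $\sum_jz_j=0$ and $\sum_jz_j^2=N|z|^2/2$. H\"older's inequality bounds the
tails of the numerator by those of $\int|\phi(x/\sqrt N)|^N\dd x$, which are
uniformly small because $\nu$ is bounded \cite{Feller}. The second limit follows
from the combinatorial central limit theorem \cite{H51}: a sum
$\sum_i\alpha_{i,s_i}$ over a uniform permutation is asymptotically normal if
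the array is bounded and the variance diverges. We apply it to
$\operatorname{Re}(\bar z\Psi)$, which has mean zero and variance
$\theta^2|z|^2N^2/(2N-2)$.

Choose $D$ such that $|Z|\ge D\sqrt N$ and $|\Psi|\ge D\sqrt N$ each have
probability at most $\eta/4$ under $\pi$. For a constant $R>2D+1$, we start from
\begin{equation*}
 \pi^{(0)}=\pi(\,\cdot\mid\mathcal S),\qquad\mathcal S=\{|Z_0|\ge R\sqrt N\}.
\end{equation*}
By \eq{tails}, this start is warm. Its labels are uniform and independent of the
gaps. Any event for the resulting process has at most $1/\pi(\mathcal S)$ times
its equilibrium probability. Consider the three events
\begin{equation*}
 |\Psi_0|\le D\sqrt N,\qquad|\Psi_t|\le(R-2D-1)\sqrt N,\qquad
 |\Phi_t-\omega^t\Phi_0|\le\sqrt N .
\end{equation*}
The first fails with probability at most $\eta/4$. Uniformly in $t$, the second
fails with probability at most
\begin{equation*}
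 \exp\big[R^2/\sigma^2-(R-2D-1)^2/\theta^2\big]+o(1).
\end{equation*}
By \eq{thetasigma}, we can fix $R$ so that this is below $\eta/4$. By \eq{slow}
and Chebyshev's inequality, the third event fails with probability at most
$\eta/4$ as long as $\lceil t/N\rceil\Delta\le c$. Together, the three events
imply $|Z_t|\ge D\sqrt N$, which has probability at most $\eta/4$ under $\pi$.
Provided that $\Delta\to0$, the TVD is therefore at least $1-\eta$ for all
$t\le cN/\Delta$.

It remains to choose the wave. Let $Q=N^{1/8}/\log N$. By Dirichlet's
approximation theorem, there are integers $1\le m\le Q$ and $n$ with
$|m/v-n|\le1/Q$. As $c\le v\le C$, we have $1\le n\le CQ$ and $|m-nv|\le C/Q$.
Hence $\Delta\le CN^{-1/8}\log N$, which gives the first bound. If $v_0=m/n$ is a
fixed rational and $|v-v_0|\le N^{-1/4}$, then $\Delta\le CN^{-1/4}\log^2N$,
which gives the second. \hfill$\square$

\paragraph{Proof of Theorem 2.} After a uniform rotation of the ring, the
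unlabeled configuration is a set $X$ of $N$ points, which under $\pi$ are
independent and uniform. Let $\mathcal P$ be the kernel of one chain, and let $f$
be real with $\pi(f)=0$. We show that
\begin{equation}
 \mathcal D:=\|f\|^2-\|\mathcal Pf\|^2\ge\frac cN\|f\|^2 .
 \label{gap}
\end{equation}
The adjoint of $\mathcal P$ has the same norm on centered functions, so that the
theorem follows by the Cauchy--Schwarz inequality.

Let $X^j$ be the configuration after $j$ steps of one chain in equilibrium, and
let $\alpha(j)=\|f(X^j)-f(X^0)\|$. By stationarity,
$\|f(X^j)-f(X^{j'})\|=\alpha(|j-j'|)$. Suppose that $l$ takes $L\ge N/\Lambda$
values. We have $\mathcal D=\EE\Var(f(X^l)\mid X^0)$, and conditioning on the
whole sequence $(X^j)$ gives
\begin{equation*}
 \mathcal D\ge\frac1{2L}\sum_{j\le L/2}\alpha(j)^2 .
\end{equation*}
We square the inequality $\alpha(j)\le\alpha(j')+\alpha(j+j')$ and average over
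$j'\le L/4$. This shows $\alpha(j)^2\le C\mathcal D$ for $j\le L/4$, and then for
all $j<N$ by subadditivity.

Let the steps have mean $1/\lambda$. Add to $X$ an independent Poisson process of
\emph{marks} of intensity $\lambda$. Let $K$ be their number, and $\ZZ$ the
merged set. Given $\ZZ$, the configuration is a uniform word of $N$ spheres, one
of them active, and $K$ marks. The distance to the next mark can serve as the
proposed step, because exponential variables have no memory. Each of the first
$N-1$ steps then exchanges the active letter with the next letter of the word.
This exchange is a bijection of words, so that subadditivity applies to any
number of exchanges, also on the event $\mathcal B=\{\lambda N/2\le K\le2\lambda N\}$.
On $\mathcal B$, the mean square change of $f$ under $j$ exchanges is thus at most
$C\mathcal D$ for all $j\le(1+2\lambda)N$.

Cut the ring at a fixed point. Consider the reversible chain on words that
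removes a uniformly chosen sphere and reinserts it at one of the $N+K$ places,
chosen uniformly. Its forward moves are sequences of exchanges, and its backward
moves are their inverses. Its Dirichlet form, integrated over $\mathcal B$, is
therefore at most $C\mathcal D$.

To bound its spectral gap, view the spheres as balls in the $K+1$ boxes delimited
by the marks. The reinserted ball chooses uniformly among $N+K$ options: one of
the $K+1$ boxes, or the box of one of the other $N-1$ balls. Couple two states
that differ in one ball by making the same choices. The mean number of differing
balls becomes
\begin{equation*}
 \Big(1-\frac1N\Big)\Big(1+\frac1{N+K}\Big)=1-\frac{K+1}{N(N+K)} .
\end{equation*}
The contraction factor of a path coupling bounds all nontrivial eigenvalues
\cite[Theorems 13.1 and 14.6]{LPW}. The gap is thus at least $c/N$ on
$\mathcal B$, and $\EE[\mathbf 1_{\mathcal B}\Var(f\mid\ZZ)]\le CN\mathcal D$.

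Given $K$, the variable $\EE[f\mid\ZZ]$ is a $U$-statistic of order $N$ in $N+K$
independent points. Its variance is at most $\|f\|^2N/(N+K)$ \cite{H48}. Hence
$\EE[\Var(f\mid\ZZ)\mid K]\ge\|f\|^2K/(N+K)$. As the probability of $\mathcal B$
tends to one, \eq{gap} follows. \hfill$\square$

\section*{Conclusions}

We have shown that, for chain lengths of order $N$, the sequential lifted forward
Metropolis algorithm does not mix in $\bigO(N^2\log N)$ steps for any step-size
density of model A. This includes the uniform densities simulated in \cite{LK}.
The $\bigO(N^2)$ perfect sampling by sequential hard-sphere ECMC is singular in
two directions. Any fixed discretization as in model A, and any fixed repulsion as
in model B, raises the exponent of the mixing time to at least $17/8$. For
hard-sphere ECMC itself, the remainder $r$ vanishes. Then $v=0$, and the resonance
condition $nv=m\ge1$ cannot be approached.

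The value of $v$ also suggests why simulations have not shown the effect. In
\cite{LK}, steps are uniform on $(0,1/\alpha)$, and chain lengths are uniform
between $\alpha$ and $\alpha N$. For large $\alpha$, \eq{constants} gives
$\gamma\approx1/4$ and $1-\kappa\approx1/(18\alpha^2)$. The first resonant wave
number is $n\approx72\alpha^2$. It exceeds $7000$ for $\alpha=10$, which is close
to the system size $N=8192$ used there. Our asymptotic result does not contradict
those data, only their extrapolation to large $N$.

We have proved no upper bound for the sequential algorithms, and we do not claim
that our exponents are sharp. At exact resonance, the $N^{5/2}$ scaling observed
without restarts \cite{KK} is a natural guess. The resonance relies on a fixed
delay between two activations of a label, so that a new random order in each round
may remove it. Whether it does, and whether the resonance also occurs in higher
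dimensions, remain open.

\begin{thebibliography}{99}
\small
\bibitem{LPW} D. A. Levin, Y. Peres and E. L. Wilmer, \emph{Markov Chains and
Mixing Times} (American Mathematical Society, 2009).
\bibitem{DHN} P. Diaconis, S. Holmes and R. M. Neal, Ann. Appl. Probab.
\textbf{10}, 726 (2000).
\bibitem{BKW} E. P. Bernard, W. Krauth and D. B. Wilson, Phys. Rev. E
\textbf{80}, 056704 (2009).
\bibitem{MKK} M. Michel, S. C. Kapfer and W. Krauth, J. Chem. Phys.
\textbf{140}, 054116 (2014).
\bibitem{KK} S. C. Kapfer and W. Krauth, Irreversible local Markov chains with
rapid convergence towards equilibrium, arXiv:1705.06689.
\bibitem{Review} W. Krauth, Event-chain Monte Carlo: foundations, applications,
and prospects, arXiv:2102.07217.
\bibitem{LK} Z. Lei and W. Krauth, Mixing and perfect sampling in
one-dimensional particle systems, arXiv:1806.06786.
\bibitem{Diaconis} P. Diaconis, Some things we've learned (about Markov chain
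Monte Carlo), arXiv:1309.7754.
\bibitem{RR} G. O. Roberts and J. S. Rosenthal, Surprising convergence
properties of some simple Gibbs samplers under various scans, Int. J. Stat.
Probab. (2015).
\bibitem{HDMR} B. He, C. De Sa, I. Mitliagkas and C. R\'e, Scan order in Gibbs
sampling: models in which it matters and bounds on how much, arXiv:1606.03432.
\bibitem{GM} J. Gaitonde and E. Mossel, Comparison theorems for the mixing times
of systematic and random scan dynamics, arXiv:2410.11136.
\bibitem{Pinsky} R. G. Pinsky, Probabilistic and combinatorial aspects of the
card-cyclic to random insertion shuffle, arXiv:1105.3618.
\bibitem{MNP} B. Morris, W. Ning and Y. Peres, Mixing time of the
card-cyclic-to-random shuffle, arXiv:1207.3406.
\bibitem{Wilson} D. B. Wilson, Ann. Appl. Probab. \textbf{14}, 274 (2004).
\bibitem{MPS} E. Mossel, Y. Peres and A. Sinclair, Shuffling by semi-random
transpositions, Proc. 45th IEEE FOCS, 572 (2004).
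\bibitem{GJ} P. Gon\c{c}alves and M. Jara, Nonlinear fluctuations of weakly
asymmetric interacting particle systems, arXiv:1309.5120.
\bibitem{GJS} P. Gon\c{c}alves, M. Jara and M. Simon, Second order
Boltzmann--Gibbs principle for polynomial functions and applications,
arXiv:1507.06076.
\bibitem{KV} C. Kipnis and S. R. S. Varadhan, Commun. Math. Phys. \textbf{104},
1 (1986).
\bibitem{LZ} T. J. Lyons and W. Zheng, Ast\'erisque \textbf{157--158}, 249 (1988).
\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its
Applications}, Vol. II, 2nd ed. (Wiley, 1971), Sections XI.1 and XV.5.
\bibitem{H63} W. Hoeffding, J. Am. Stat. Assoc. \textbf{58}, 13 (1963).
\bibitem{Stein} C. Stein, \emph{Approximate Computation of Expectations}
(Institute of Mathematical Statistics, 1986).
\bibitem{H51} W. Hoeffding, Ann. Math. Stat. \textbf{22}, 558 (1951).
\bibitem{H48} W. Hoeffding, Ann. Math. Stat. \textbf{19}, 293 (1948).
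\end{thebibliography}

\end{document}
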